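# The facets of a mixed integer set with three capacities

Claude

*Autonomous unpublished manuscript*

## Model:

$$X=\{(s,x)\in\mathbb R\times\mathbb Z^n:\ s+a_mx_m\ge b_m,\ \forall m\in N\}$$

where $N=\{1,\dots,n\}$, the *capacities* $a_m$ are positive integers and the $b_m$ are integers. Several constraints may have the same capacity.

**Notation:**

$$P=\operatorname{conv}(X),\qquad L=\operatorname{lcm}(a_1,\dots,a_n),\qquad \varphi(x)=\min\{s:(s,x)\in P\}$$

$$Q=\{(v,\alpha):\ s+vx\ge\alpha\ \text{ is valid for }X\}$$

By Meyer (1974) $P$ is a polyhedron, and it is the epigraph of the finite function $\varphi$. So each facet has a unique inequality of the form $s+vx\ge\alpha$, and we always write facets in this form. These inequalities are the vertices of $Q$, and $\varphi(x)=\max\{\alpha-vx:(v,\alpha)\in Q\}$.

Let $C$ be a finite set of positive integers. An instance has *type* $C$ if, for some positive integer $g$, all its capacities lie in $gC$. The set $C$ is *wild* if it has three elements whose three pairwise gcds are distinct, and *tame* otherwise. Pairs and divisibility chains are tame, and $\{2,3,6\}$ is wild.

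A polytope $\Pi\subseteq\mathbb R^d_+$ *occurs* in $Q$ if $Q$ has a face $\Lambda(\Pi)$, where $\Lambda$ is an affine map with integer coefficients and $d$ of the coordinates $v_m$ of $\Lambda(\xi)$ are $\xi_1,\dots,\xi_d$. Each vertex of $\Pi$ is then a list of coefficients of a facet of $P$.

**Question:** For two capacities, Agra and Constantino [1] describe $Q$ and obtain the facets of $P$ from circuits in a bipartite graph. In their example all coefficients are integers. Which capacities keep this property, and how arbitrary can the facets be when it fails?

We prove that they can be completely arbitrary as soon as there is a third capacity.

- Every rational polytope in $\mathbb R^d_+$ occurs in $Q$ for capacities $2g,\ rg,\ 2rg$, with suitable $r\le d+4$ and $g$. The instance can be computed in polynomial time (Corollary 1).
- For every wild triple, all such polytopes occur up to a dimension given by the gcds (Theorem 1). No fixed type allows all dimensions (Theorem 2).
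- All instances of type $C$ have integer facets if and only if $C$ is tame. For wild $C$ the denominators can grow exponentially with the number of constraints (Theorem 3).

**Earlier work:** With the bound $s\ge0$, $X$ is the mixing set. Its hull was described by Günlük and Pochet (2001) for one capacity, and by Constantino, Miller and Van Vyve (2010) for two divisible capacities. For divisibility chains, polynomial algorithms and compact extended formulations are due to Zhao and de Farias (2008), Conforti, Di Summa and Wolsey (2008), and Conforti and Zambelli (2009).

Eisenbrand and Rothvoß (2009) proved that optimization is NP-hard when the number of capacities is unbounded. With three capacities it is polynomial: for each capacity, fix the two consecutive residues of the $b_m$ between which $s$ lies, and apply Lenstra (1983). So the facets constructed below belong to an easy optimization problem.

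The model for our statements is the theorem of De Loera and Onn (2006) that every rational polytope is a three-way transportation polytope. As they do, we break linear constraints into additions and doublings. Their theorem concerns feasible solutions and ours concerns valid inequalities, and we do not use their result.

**Valid inequalities:** Let $g$ be a common divisor of the capacities. After translating $x$, assume $1\le b_m\le a_m$. Write $b_m=g\rho_m+\theta_m$ with $1\le\theta_m\le g$, number the constraints so that $\theta_1\le\dots\le\theta_n$, and put $\theta_0=0$. Constraint $m$ *acts on* $k\in\mathbb Z$ if $k\equiv\rho_m \pmod{a_m/g}$. Given $(v,\alpha)$, let

$$\Psi(t)=t+\sum_{m\in N}v_m\Big\lceil\frac{b_m-t}{a_m}\Big\rceil-\alpha,\qquad t\in\mathbb Z$$

$$\ell^m_k=\Psi(gk)+\theta_m-\sum\{v_{m'}:\ m'\le m,\ m'\text{ acts on }k\},\qquad 0\le m\le n.$$

**Proposition 1:** *$(v,\alpha)\in Q$ if and only if*

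$$v\ge0\tag{1}$$

$$\sum_{m\in N}v_m/a_m=1\tag{2}$$

$$\Psi(t)\ge0,\quad t\in\mathbb Z.\tag{3}$$

*Condition (2) is equivalent to $\Psi(L)=\Psi(0)$, and it makes $\Psi$ periodic. Given (1), condition (3) is equivalent to*

$$\ell^m_k\ge0,\quad k\in\mathbb Z,\ 0\le m\le n.\tag{4}$$

*Proof.* The set $X$ is closed under increasing any $x_m$ by one and under adding $\pm(L,-L/a_1,\dots,-L/a_n)$. Hence (1) and (2) are necessary. For integer $x$ the least feasible $s$ is an integer $t$, and for given $t$ the least feasible $x_m$ is $\lceil (b_m-t)/a_m\rceil$. This proves the first claim. The second follows from $\Psi(t+L)-\Psi(t)=L(1-\sum v_m/a_m)$.

The $m$-th ceiling drops by one from $t-1$ to $t$ exactly when $t\equiv b_m\pmod{a_m}$. Therefore

$$\Psi(gk+\theta)=\Psi(gk)+\theta-\sum\{v_m:\ \theta_m\le\theta,\ m\text{ acts on }k\},\qquad 0\le\theta\le g.\tag{5}$$

By (1), $\ell^m_k\ge\Psi(gk+\theta_m)$. Conversely, $\Psi(gk+\theta)\ge\ell^m_k$ for the last $m\ge0$ with $\theta_m\le\theta$. ∎

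**Example 1.** Take the following instance of type $\{2,3,6\}$, with $g=5$:

| constraint | values of $b$ |
|---|---|
| $s+10x_b\ge b$ | $5,6,7,8$ |
| $s+15y_b\ge b$ | $3,7,11,15$ |
| $s+30z_b\ge b$ | $2,10,16,20,21,25,27$ |

The inequality

$$s+2x_5+\tfrac12(x_6+x_7+x_8)+y_3+y_7+\tfrac12y_{11}+\tfrac52y_{15}+2z_2+\tfrac52z_{10}+\tfrac12z_{16}+2z_{20}+z_{21}+z_{25}+\tfrac12z_{27}\ge18$$

satisfies (1) and (2). It is valid because the values $2\Psi(0),\dots,2\Psi(29)$ are

$$0,2,0,0,2,0,1,0,1,3,\quad 0,1,3,5,7,0,0,1,0,2,\quad 0,0,0,2,4,0,0,0,1,3.$$

By (5), each pair of consecutive zeros gives an equation in the coefficients. These equations fix the coefficients of $x_5,y_3,y_7,z_2,z_{20},z_{21},z_{25}$ and leave the odd cycle

$$v(x_6)+v(x_7)=1,\qquad v(x_7)+v(x_8)=1,\qquad v(x_8)+v(y_{15})=3,$$

$$v(y_{15})+v(y_{11})=3,\qquad v(y_{11})+v(x_6)=1.$$

The cycle has a unique solution, which determines the remaining coefficients. So the inequality is a facet, and it is not integral.

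**Programs:** Formula (5) describes tanks that fill at unit rate and lose the amount $v_m$ at time $\theta_m$. We use these tanks to compute.

Consider an array of tanks $(i,j)$, $0\le i<q$, $0\le j<r$, all initially empty. A *line* is a row, a column or a single tank. A *draw* subtracts the same amount from every tank of a line. There are three operations.

- *Wait $\tau$.* Every level rises by the integer $\tau\ge0$.
- *Pivot at a tank $T$.* The current level of $T$ is drawn from a line through $T$. We write $\operatorname{row}(T)$, $\operatorname{col}(T)$ or $\operatorname{own}(T)$ according to the line.
- *Input at $T$.* A draw from $T$ alone leaves it at a level $\xi_\nu$, which is a new parameter. Then $\operatorname{col}(T)$ is performed.

A *program* is a finite sequence of operations that begins with a positive wait and ends with $\operatorname{own}(T)$ for every tank $T$. Its *duration* is the sum of its waits. If it has $d$ inputs, all levels and amounts are affine functions of $\xi\in\mathbb R^d$ with integer coefficients. The vector $\xi$ is *admissible* if no level and no amount is ever negative.

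**Proposition 2:** *Let $\gcd(c_1,c_2,c_3)=1$, $q=\gcd(c_1,c_3)$ and $r=\gcd(c_2,c_3)$. Take a program on the $q\times r$ array with duration at most $g$ and a nonempty set $\Pi$ of admissible vectors. Then $\Pi$ occurs in $Q$ for an instance with capacities in $\{gc_1,gc_2,gc_3\}$. This instance has $1\le b_m\le a_m$, and at most $\max(c_1,c_2,c_3)$ constraints for each draw.*

*Proof.* Insert a wait before the final emptying, so that the duration is exactly $g$. This does not change $\Pi$.

To $k\in\mathbb Z$ associate the tank $T(k)=(k\bmod q,\ k\bmod r)$. Every tank is of this form, since $q$ and $r$ are coprime. The row of $T(k)$ depends only on $k \bmod c_1$, its column only on $k\bmod c_2$, and the tank itself only on $k\bmod c_3$.

Consider a draw made at time $\theta$, that is, after waits of total length $\theta$. Put $c=c_1$, $c_2$ or $c_3$ according as its line is a row, a column or a single tank. For each $\rho\in\{0,\dots,c-1\}$ with $T(\rho)$ in the line, create a constraint with capacity $gc$ and right-hand side $g\rho+\theta$. Exactly one of these constraints acts on $k$ if $T(k)$ is in the line, and none does otherwise. Number the constraints in the order of the program.

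By Proposition 1, the following equations define a face $F$ of $Q$:

$$\Psi(gk)=0\quad\text{for all }k\tag{6}$$

$$\ell^m_k=0\quad\text{whenever }m\text{ is the last constraint of a pivot at }T(k).\tag{7}$$

The pivots here include those that end an input.

Define $\Lambda(\xi)=(v,\alpha)$ by giving each constraint the amount of its draw as coefficient, and putting $\alpha=\sum v_m$. This map has integer coefficients. The column draw of the $\nu$-th input has amount $\xi_\nu$. It remains to show that $F=\Lambda(\Pi)$.

Let $\xi\in\Pi$. The choice of $\alpha$ gives $\Psi(0)=0$. The draws from each tank total $g$, so (5) gives (6), and hence (2). Each $\ell^m_k$ with $m\ge1$ is the level of $T(k)$ just before or just after the draw containing $m$. Thus (1), (4) and (7) hold, and $\Lambda(\xi)\in F$.

Conversely, take a point of $F$. We show by induction along the program that all constraints of a draw have as coefficient the amount of that draw, for suitable parameters. Assume this for all earlier draws.

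For a pivot at $T$, equations (6) and (7) say that a constraint of the pivot acting on some $k$ with $T(k)=T$ has the current level of $T$ as coefficient. Every constraint of the pivot acts on such a $k$. For $\operatorname{own}(T)$ this is clear. For $\operatorname{row}(T)$ and $\operatorname{col}(T)$ it follows from the Chinese remainder theorem, since $\gcd(c_1,r)=\gcd(c_2,q)=1$.

For an input at $T$, take a constraint $m$ of its first draw and a constraint $m'$ of its column draw. Then $\rho_m\equiv\rho_{m'}\pmod r$ and $r=\gcd(c_2,c_3)$. So both constraints act on a common $k$, and $T(k)=T$. By (7), $v_m+v_{m'}$ is the level of $T$ before the input. This holds for all pairs $m,m'$, so the coefficients are constant on each of the two draws. Take $v_{m'}$ as the new parameter.

Finally, $\Psi(0)=0$ gives $\alpha=\sum v_m$, and (1) and (4) show that $\xi$ is admissible. ∎

The array is *at rest* if row $0$ and column $0$ are empty. The other tanks are called *registers*.

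**Proposition 3:** *Let $M$ be a positive integer. Each of the following instructions can be carried out, from rest to rest, with $O(q+r)$ draws.*

*(I1) Add an integer $\tau$, of either sign, to all registers of a column $j$.*

*(I2) Add the level $e$ of a register $(i,u)$ to all registers of a column $j\ne u$, or subtract it from them.*

*(I3) Replace the level of a register $(i,u)$, which is $M$, by a new parameter $e$.*

*(I4) Empty a register.*

*Suppose the initial levels are nonnegative. Then no negative level or amount arises if and only if the final levels are nonnegative and, in (I2) and (I3), $e\le M$. The duration is $|\tau|$ for (I1), at most $3M$ for (I2) and (I3), and zero for (I4).*

*Proof.* Instruction (I4) is a single pivot.

For (I1) with $\tau\ge0$, wait $\tau$, perform $\operatorname{col}(0,l)$ for all $l\ne j$, and then $\operatorname{own}(0,j)$. For $\tau<0$, wait $|\tau|$, perform $\operatorname{row}(h,0)$ for all $h\ne0$, then $\operatorname{col}(0,j)$, and then $\operatorname{own}(0,l)$ for all $l\ne j$.

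The addition in (I2) is given by the table. It lists the levels in columns $0,u,j$ and in any further column, in this order.

| step | operations | row $0$ | row $i$ |
|---|---|---|---|
| start | | $(0,0,0,0)$ | $(0,e,e',e'')$ |
| 1 | wait $M$, $\operatorname{row}(i,0)$ | $(M,M,M,M)$ | $(0,e,e',e'')$ |
| 2 | $\operatorname{col}(i,u)$ | $(M,M-e,M,M)$ | $(0,0,e',e'')$ |
| 3 | $\operatorname{row}(0,u)$ | $(e,0,e,e)$ | $(0,0,e',e'')$ |
| 4 | $\operatorname{own}(0,j)$ | $(e,0,0,e)$ | $(0,0,e',e'')$ |
| 5 | wait $M$, $\operatorname{col}(i,0)$ | $(e,M,M,M+e)$ | $(0,M,e'+M,e''+M)$ |
| 6 | $\operatorname{row}(0,0)$ | $(0,M-e,M-e,M)$ | $(0,M,e'+M,e''+M)$ |
| 7 | $\operatorname{col}(0,l)$, all $l\ne0$ | $(0,0,0,0)$ | $(0,e,e'+e,e'')$ |
| 8 | $\operatorname{row}(h,0)$, all $h\ne0,i$ | $(0,0,0,0)$ | $(0,e,e'+e,e'')$ |

These levels are nonnegative exactly when $e\le M$. Assume this and consider a row $h\ne0,i$. Its tanks gain $M$ in step 1, before any draw affects them, and $M$ again in step 5. The column draws total $M-e$ in column $j$ and $M$ in every other column, and step 8 draws $M$. So these levels stay nonnegative, and the net change is $+e$ in column $j$ and zero elsewhere.

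To subtract, use $\operatorname{col}(0,j)$ in step 4, and use $\operatorname{own}(0,j)$ in place of $\operatorname{col}(0,j)$ in step 7. Row $0$ evolves as before. The column draws in column $j$ now total $e$, so its registers gain $M-e$. Finish with (I1) for $\tau=-M$. The only new condition before this last instruction is $e'\ge e$, and it is implied by the nonnegativity of the result.

For (I3), omit step 4 and replace step 2 by an input at $(i,u)$. Every column other than $0$ and $u$ then behaves like the last column of the table. ∎

**Theorem 1:** *Let $\{c_1,c_2,c_3\}$ be wild with $\gcd(c_1,c_2,c_3)=1$, numbered so that*

$$\gcd(c_1,c_2)<q=\gcd(c_1,c_3)<r=\gcd(c_2,c_3).$$

*Let $\Pi\subseteq\mathbb R^d_+$ be a nonempty rational polytope with $1\le d\le(q-1)(r-2)$. Then for every sufficiently large $g$, $\Pi$ occurs in $Q$ for an instance with capacities in $\{gc_1,gc_2,gc_3\}$.*

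*Proof.* Choose a positive integer $M$ with $\Pi\subseteq[0,M]^d$. Describe $\Pi$ within this box by inequalities

$$\beta_0+\beta_1\xi_1+\dots+\beta_d\xi_d\ge0\tag{8}$$

with integer coefficients. Use (I1) to set the $(q-1)(r-2)$ registers of columns $1,\dots,r-2$ to $M$. Use (I3) to place $\xi_1,\dots,\xi_d$ in $d$ of them. The conditions so far are $0\le\xi_\nu\le M$.

For each inequality (8), do the following in column $r-1$:

1. Add $\max(\beta_0,0)$. For each $\nu\ge1$ with $\beta_\nu>0$, add $\xi_\nu$ exactly $\beta_\nu$ times.
2. For each $\nu\ge1$ with $\beta_\nu<0$, subtract $\xi_\nu$ exactly $|\beta_\nu|$ times. Subtract $\max(-\beta_0,0)$.
3. Empty the column.

All the numbers added or subtracted are nonnegative, and the additions come first. By Proposition 3, no negative level or amount arises if and only if (8) holds. After emptying all tanks we have a program whose admissible set is $\Pi$. Apply Proposition 2. ∎

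**Corollary 1:** *Given a nonempty polytope $\Pi\subseteq\mathbb R^d_+$ by rational inequalities, let $r$ be the odd one of $d+3$ and $d+4$. One can compute in polynomial time an instance with capacities $2g,\ rg,\ 2rg$ such that $\Pi$ occurs in $Q$. This corollary and Theorem 1 remain true if $s\ge0$ is added to $X$.*

*Proof.* Here $q=2$, so each column $j\neq0$ has one register. Besides the $d$ registers holding $\xi$ there are two spare ones. We can double the first spare register by adding it to the empty second one, adding the second back to the first, and emptying the second.

For an inequality (8), apply Horner's rule to the binary digits of the $|\beta_\nu|$, $\nu\ge1$, to compute

$$\sum_{\beta_\nu>0}\beta_\nu\xi_\nu+\sum_{\beta_\nu<0}|\beta_\nu|(M-\xi_\nu).$$

A term $M-\xi_\nu$ is added by first adding $M$ and then subtracting $\xi_\nu$. For $\xi\in[0,M]^d$ all intermediate values lie between $0$ and $M\sum_{\nu\ge1}|\beta_\nu|$, and we use this number as the bound in (I2). Then add the integer $\beta_0-M\sum_{\beta_\nu<0}|\beta_\nu|$, which tests (8), and empty the register. The program has polynomially many draws, and its waits have polynomial encoding length. Apply Proposition 2.

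Now let $X^+=X\cap\{s\ge0\}$, and define $Q^+$ from $X^+$ as $Q$ was defined from $X$. Adding $(L,-L/a_1,\dots,-L/a_n)$ preserves $X^+$, so $\sum v_m/a_m\le1$ on $Q^+$. When equality holds, the inequality $s+vx\ge\alpha$ is invariant under this translation. Repeating the translation moves any point of $X$ into $X^+$, so the inequality is valid for $X$. Hence $Q$ is a face of $Q^+$. ∎

**Example 1 (cont.)** The denominators can be exponentially larger than the data. Take the type $\{2,3,6\}$, or any triple as in Theorem 1, and let $M=1$. Add $1$ to column $1$ and place a parameter $\xi$ in register $(1,1)$. Then alternately add register $(1,1)$ to column $2$ and register $(1,2)$ to column $1$.

The $\nu$-th addition adds $f_\nu\xi$, where $f_1=f_2=1,\ f_3=2,\dots$ are the Fibonacci numbers. It requires $f_\nu\xi\le1$. If we stop after $\nu$ additions and empty the tanks, the admissible set is $[0,1/f_\nu]$ and the duration is $2\nu+3$. By Proposition 2, for every $g\ge2\nu+3$ there is an instance with $O(\nu)$ constraints that has a facet with the coefficient $1/f_\nu$.

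**Theorem 2:** *Let $C$ be a finite set of positive integers. If every nonempty rational polytope in $\mathbb R^d_+$ occurs in $Q$ for some instance of type $C$, then $d\le2\sum_{c\in C}c$.*

So for the types $\{q,r,qr\}$, with $2\le q<r$ coprime, the largest such $d$ lies between $(q-1)(r-2)$ and $2(q+r+qr)$. Theorem 1 is therefore best possible up to a constant factor for these types.

*Proof.* Assume $d\ge2$, and let the capacities lie in $gC$. Let $F$ be a face of $Q$ affinely isomorphic to the polar of a rational cyclic $d$-polytope with $2d+2$ vertices. Any $d+1$ of the affine functions defining the facets of $F$ are linearly independent, so their values determine a point of $\operatorname{aff}F$.

List the functions in (1) and (4) in the order $\ell^0,v_1,\ell^1,\dots,v_n,\ell^n$, where $\ell^m$ stands for all the $\ell^m_k$. For each facet of $F$ choose a function on the list that defines it. For some $m$, $d+1$ of the chosen functions are *early*, that is, among $\ell^0,v_1,\dots,v_m,\ell^m$, and the other $d+1$ are *late*, that is, among $\ell^m,v_{m+1},\dots,v_n,\ell^n$.

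Suppose two points $(v,\alpha)$ and $(v',\alpha')$ of $\operatorname{aff}F$ have the same $\ell^0$ and the same $\ell^m$. Then, for each $k$, the first $m$ constraints draw the same total from $k$ at both points. Let $v''$ take its first $m$ coordinates from $v$ and the others from $v'$, and choose $\alpha''$ so that $\Psi''(0)=\Psi(0)$. By (5), $\Psi''(gk)=\Psi'(gk)=\Psi(gk)$ for all $k$.

Thus $(v'',\alpha'')$ satisfies (2), agrees with the first point on all early functions, and agrees with the second on all late ones. The space $\operatorname{aff}F$ is defined by (2) and the vanishing of some functions on the list, so it contains $(v'',\alpha'')$. By the first paragraph, this point equals both given points.

Hence the affine map $(\ell^0,\ell^m)$ is injective on $\operatorname{aff}F$. Under (2), each of $k\mapsto\ell^0_k$ and $k\mapsto\ell^m_k$ is a sum of functions with periods $c\in C$. Such sums form a space of dimension at most $\sum_{c\in C}c$. ∎

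**Tame capacities:** To show that wildness is necessary we reduce the capacities one at a time, in the spirit of the recursions for divisible capacities in [2], [3]. The rounding with a common threshold used below is a standard device.

Let $J$ be the set of constraints with capacity $a$. Write $x$ for their variables and $y$ for the others. Let $\tilde a$ be a divisor of $a$ such that $\gcd(a,c)$ divides $\tilde a$ for every other capacity $c$. Define $\tilde X$ by replacing the constraints in $J$ with

$$s+\tilde a\tilde x_u\ge u,\qquad u=1,\dots,\tilde a,$$

and define $\tilde Q$ and $\tilde\varphi$ accordingly. For real $x$ put

$$G_t(x)=\min_{m\in J}\Big(x_m+\Big\lceil\frac{t-b_m}{a}\Big\rceil\Big),\qquad \tilde x_u(x)=\sum_{l=0}^{a/\tilde a-1}G_{u-l\tilde a}(x).$$

**Proposition 4:** *$\varphi(x,y)=\tilde\varphi(\tilde x(x),y)$ for all real $x,y$.*

*Proof.* For integer $x$ let $\sigma=\max_{m\in J}(b_m-ax_m)$. Then $G_t(x)=\lceil(t-\sigma)/a\rceil$, and Hermite's identity gives

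$$\tilde x_u(x)=\lceil(u-\sigma)/\tilde a\rceil.\tag{9}$$

So $(s,x,y)\in X$ implies $(s,\tilde x(x),y)\in\tilde X$. Each $\tilde x_u$ is concave, and $\tilde\varphi$ is convex and nonincreasing. Hence $\tilde\varphi(\tilde x(x),y)$ is convex in $(x,y)$. It is at most $s$ on $X$, and therefore at most $\varphi(x,y)$.

For the reverse inequality, let $s+vx+wy\ge\alpha$ be valid for $X$. Put $\lambda=\sum_{m\in J}v_m/a$ and

$$\psi(t)=\lambda t+\sum_{m\in J}v_m\lceil(b_m-t)/a\rceil,\qquad \tilde\psi(t)=\min_{l\in\mathbb Z}\psi(t+l\tilde a).$$

The function $\psi$ has period $a$. By (2), the function $\psi'=\Psi-\psi$ has as a period the lcm $L'$ of the other capacities (taken as $1$ if there are none). Since $\gcd(a,L')$ divides $\tilde a$, the Chinese remainder theorem and (3) give $\tilde\psi+\psi'\ge0$.

The increments $\psi(t)-\psi(t-1)$ are at most $\lambda$, and so are those of $\tilde\psi$. Thus the numbers $\tilde v_u=\lambda-\tilde\psi(u)+\tilde\psi(u-1)$, $1\le u\le\tilde a$, are nonnegative, and their sum is $\tilde a\lambda$. Comparing increments, there is a constant $\gamma$ with

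$$\tilde\psi(t)=\lambda t+\sum_u\tilde v_u\lceil(u-t)/\tilde a\rceil+\gamma.$$

By Proposition 1, $(\tilde v,w,\alpha-\gamma)\in\tilde Q$. For integer $x$, (9) gives

$$vx\ \ge\ \psi(\sigma)-\lambda\sigma\ \ge\ \tilde\psi(\sigma)-\lambda\sigma\ =\ \tilde v\,\tilde x(x)+\gamma.\tag{10}$$

For real $x$, apply (10) to the vector $x^\omega$ with coordinates $\lfloor x_m+\omega\rfloor$, and average over $\omega\in[0,1)$. The average of $x^\omega$ is $x$. Since $G_t(x^\omega)=\lfloor G_t(x)+\omega\rfloor$, the average of $\tilde x(x^\omega)$ is $\tilde x(x)$. So $vx\ge\tilde v\,\tilde x(x)+\gamma$ for all real $x$, and

$$\alpha-vx-wy\ \le\ \alpha-\gamma-\tilde v\,\tilde x(x)-wy\ \le\ \tilde\varphi(\tilde x(x),y).$$

Maximizing over $Q$ completes the proof. ∎

**Theorem 3:** *Let $C$ be a finite set of positive integers.*

*(a) If $C$ is tame, then in every instance of type $C$ every facet $s+vx\ge\alpha$ has integer $v$ and $\alpha$.*

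*(b) If $C$ is wild, then every nonnegative rational number is a coefficient of a facet of some instance of type $C$. The coefficient $1/f_\nu$ appears in an instance with $O(\nu)$ constraints and all data bounded by $O(\nu)$, where the constants depend only on $C$.*

*Proof.* (b) Take three elements of $C$ with distinct pairwise gcds, and divide them by their common gcd $\delta$. For the resulting triple $q\ge2$ and $r\ge3$, so $(q-1)(r-2)\ge1$. Apply Theorem 1 to a single point, and apply Example 1 (cont.), in both cases with $g$ a multiple of $\delta$.

(a) The set of capacities of the instance is tame. We claim that

$$K\varphi(x)\in\mathbb Z\quad\text{whenever }K\text{ is a positive integer and }Kx\in\mathbb Z^n.\tag{11}$$

If $Kx$ is an integer vector, so is $K\tilde x(x)$. By Proposition 4 it therefore suffices to prove (11) for a reduced instance. We use induction on the sum of the distinct capacities. If there is only one capacity, take $\tilde a=1$. Then $\tilde\varphi=1-\tilde x_1$, and (11) holds.

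Otherwise choose two capacities $a>a'$ whose gcd $\tilde a$ is largest, so that $\tilde a<a$. For any third capacity $c$, two of $\tilde a$, $\gcd(a,c)$ and $\gcd(a',c)$ are equal. In each case $\gcd(a,c)$ divides $\tilde a$:

- If $\gcd(a,c)=\tilde a$, there is nothing to prove.
- If $\gcd(a,c)=\gcd(a',c)$, this number divides both $a$ and $a'$.
- If $\gcd(a',c)=\tilde a$, then $\tilde a$ divides $\gcd(a,c)$, and they are equal by maximality.

So Proposition 4 applies. Moreover $\gcd(\tilde a,c)=\gcd(a,c)$ for every capacity $c\ne a$, so the reduced set of capacities is again tame. This proves (11).

For a facet $s+vx\ge\alpha$ we have $\varphi(x)=\alpha-vx$ on a nonempty open set. For every large $K$, this set contains a point $x\in\frac1K\mathbb Z^n$ together with the $n$ points obtained by increasing one coordinate by $1/K$. By (11), $v\in\mathbb Z^n$ and $K\alpha\in\mathbb Z$. Two consecutive values of $K$ give $\alpha\in\mathbb Z$. ∎
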